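\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,stmaryrd}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thrm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{defn}[thrm]{Definition}

\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cone}[1]{\llbracket #1 \rrbracket}
\newcommand{\Km}{\mathit{Km}}
\newcommand{\KM}{\mathit{KM}}

\begin{document}

\title[Algorithmic probability and shortest descriptions]{A characterization of algorithmic probability \\ by shortest descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\'acs showed that the a priori probability of a string $\sigma$ can exceed the weight $2^{-\Km(\sigma)}$ of its shortest monotone description by an unbounded factor. We prove that shortest descriptions nevertheless determine a priori probability: up to a constant factor, it is the least semimeasure above $2^{-\Km}$. So a semimeasure dominates all semicomputable semimeasures if and only if it obeys Occam's razor, in the sense of dominating $2^{-\Km}$. Monotone complexity is the largest complexity measure, within a natural class, for which this is true. It also follows that every weakly universal monotone machine transforms the uniform measure into a universal semimeasure. We determine exactly which computable measures share this property; among the ergodic ones, no other does.
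\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Solomonoff \cite{Sol64} based his theory of induction on two ideas. One is that a string is probable if a universal machine is likely to produce it from random input. The other, which he connected to Occam's razor, is that a string is probable if it has a short description. In the framework of Levin \cite{ZvoLev70,Lev73}, the first idea leads to the a priori semimeasure $\lambda_V$ of a universal monotone machine $V$, and the second to monotone complexity $\Km$.

For prefix-free machines the two ideas agree up to a constant factor, by the coding theorem \cite{Lev74,Cha75}. Levin conjectured that they also agree for monotone machines, which are the ones used in sequential prediction. G\'acs \cite{Gac83} refuted this: the ratio of $\lambda_V(\sigma)$ to $2^{-\Km(\sigma)}$ is unbounded. Day \cite{Day11} later increased the lower bound on the gap.

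Sterkenburg \cite{Ste17} questioned the link with Occam's razor from another side. The usual argument for that link is that the uniform measure $\lambda$ gives short inputs more probability than long ones. He proved that every continuous computable measure, fed to the compatible universal machines, generates the same class of a priori semimeasures as $\lambda$ does. An argument that depends on the choice of $\lambda$ may therefore only reflect the way the definition is presented.

We are left with the question whether a preference for short descriptions characterizes algorithmic probability at all. Suppose that all we know about a semimeasure is that it gives every string at least the weight of its shortest description. Must it dominate $\lambda_V$?

Our main result is that it must. More precisely, we prove that
\begin{equation}\label{eq:main}
\lambda_V(\sigma) \;\asymp\; \sup \Big\{ \sum_{\tau \in A} 2^{-\Km(\tau)} : A \text{ is a prefix-free set of extensions of } \sigma \Big\},
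\end{equation}
where $\asymp$ denotes equality up to a factor that does not depend on $\sigma$ (Theorem \ref{thrm:main}). The right-hand side is the least semimeasure above $2^{-\Km}$. Thus the entire gap found by G\'acs disappears once $2^{-\Km}$ is raised just enough to satisfy the semimeasure inequality. We also prove a converse, which recovers $\Km$ from a priori probability (Theorem \ref{thrm:least}).

The result has a consequence for the choice of machine. Complexity can be defined from any \emph{weakly universal} machine, one whose descriptions are as short as those of any other machine up to a constant. A priori semimeasures are defined from machines that are universal in a stronger sense, \emph{by adjunction}. It follows from \eqref{eq:main} that weak universality is enough to obtain a universal semimeasure. For these machines, in contrast to those of \cite{Ste17}, the input measure matters, and we give a necessary and sufficient condition for a computable measure to work with all of them (Theorem \ref{thrm:sources}).

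The proofs are in Section \ref{sec:main}. The rest of this section fixes notation (Subsection \ref{subsec:nota}) and introduces the operation in \eqref{eq:main}, together with the earlier work closest to it (Subsection \ref{subsec:env}).

\subsection{Basic notions and notation}\label{subsec:nota}
We mostly follow \cite{Ste17}. For general background, see \cite{DowHir10,SUV17}.

\subsubsection*{Strings and measures}
The sets of finite and of infinite bit strings are $\B^*$ and $\B^\omega$, and $\epsilon$ is the empty string. We write $\sigma \preccurlyeq \tau$ if $\sigma$ is a prefix of $\tau$, and then call $\tau$ an extension of $\sigma$; equality is allowed. Two strings are \emph{comparable} if one is a prefix of the other. The cone $\cone{\sigma}$ consists of the infinite extensions of $\sigma$, and $\cone{A} := \bigcup_{\sigma \in A} \cone{\sigma}$. A measure is a Borel probability measure $\mu$ on $\B^\omega$. We abbreviate $\mu(\cone{\sigma})$ to $\mu(\sigma)$, and call $\mu$ computable if these reals are uniformly computable. The uniform measure has $\lambda(\sigma) = 2^{-|\sigma|}$. Logarithms are to base 2.

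\subsubsection*{Semimeasures}
A \emph{semimeasure} is a function $\nu: \B^* \to [0,1]$ with $\nu(\sigma) \geq \nu(\sigma0) + \nu(\sigma1)$ for all $\sigma$. A real-valued function is \emph{semicomputable} if it is the limit of a nondecreasing computable sequence of rational-valued functions. We say that $f$ \emph{dominates} $g$ if $f \geq \gamma g$ for some constant $\gamma > 0$. The class of semicomputable semimeasures is $\mathcal{M}$, and $\mathcal{U}$ is the class of its \emph{universal} elements, those that dominate all of $\mathcal{M}$.

\subsubsection*{Machines}
A \emph{monotone machine} is a c.e.\ set $M \subseteq \B^* \times \B^*$ in which pairs with comparable first components have comparable second components. Its output on $X \in \B^\omega$ is the supremum, finite or infinite, of the $\sigma$ such that $(\rho,\sigma) \in M$ for some prefix $\rho$ of $X$. We call $\rho$ an \emph{$M$-description} of $\sigma$ if $(\rho,\sigma') \in M$ for some $\sigma' \succcurlyeq \sigma$. Let $D_M(\sigma)$ be the union of the cones of these descriptions, and $\Km_M(\sigma)$ their least length, which is infinite if there are none. Incomparable strings have disjoint sets $D_M$. Put
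$$\mu_M(\sigma) := \mu(D_M(\sigma)), \qquad w_M(\sigma) := 2^{-\Km_M(\sigma)}.$$
The \emph{transformation} $\mu_M$ belongs to $\mathcal{M}$ whenever $\mu$ is computable. Clearly $w_M \leq \lambda_M$.

\subsubsection*{Universality}
Let $\{M_e\}_e$ be an effective list of all monotone machines and $\{\rho_e\}_e$ a computable sequence of pairwise incomparable strings. The machine $\{(\rho_e\rho,\sigma) : e \in \N,\ (\rho,\sigma) \in M_e\}$ is called \emph{universal by adjunction}. The transformations of $\lambda$ by such machines form the class $\mathcal{A}$ of \emph{a priori semimeasures}. It is known that $\mathcal{A} \subsetneq \mathcal{U}$ \cite{ZvoLev70,WSH13}.

A machine $U$ is \emph{weakly universal} if for every machine $M$ there is a constant $c$ such that for each $(\rho,\sigma) \in M$ there is $(\rho',\sigma) \in U$ with $|\rho'| \leq |\rho| + c$. In that case $w_U$ dominates every $w_M$. Universality by adjunction implies weak universality.

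Throughout, $V$ is a fixed machine that is universal by adjunction. We write $\Km := \Km_V$ and $\KM := -\log \lambda_V$.

\subsection{Envelopes}\label{subsec:env}

\begin{defn}
The \emph{envelope} of a function $w: \B^* \to [0,\infty)$ is
$$\widehat{w}(\sigma) := \sup \Big\{ \sum_{\tau \in A} w(\tau) : A \text{ is a prefix-free set of extensions of } \sigma \Big\}.$$
\end{defn}

\begin{lmm}\label{lmm:env}
If $w$ is bounded above by a semimeasure, then $\widehat{w}$ is the least semimeasure above $w$. If $w$ is also semicomputable, then $\widehat{w} \in \mathcal{M}$.
\end{lmm}
\begin{proof}
Taking $A = \{\sigma\}$ gives $\widehat{w} \geq w$. Joining a set of extensions of $\sigma0$ with a set of extensions of $\sigma1$ gives $\widehat{w}(\sigma) \geq \widehat{w}(\sigma0) + \widehat{w}(\sigma1)$. A semimeasure $\kappa$ satisfies $\kappa(\sigma) \geq \sum_{\tau \in A} \kappa(\tau)$ for each $A$ in the definition, so $\kappa \geq w$ implies $\kappa \geq \widehat{w}$. For the last statement, note that finite sets $A$ suffice.
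\end{proof}

In particular $\widehat{w}_M \leq \lambda_M$ for every machine $M$. This is the easy half of \eqref{eq:main}.

\subsubsection*{Earlier work}
Summing description weights over the extensions of a string goes back to Cover \cite{Cov74}; see also \cite{Sol78}. With prefix-free complexity $K$ such a sum cannot be universal, because $\sum_{\tau \succcurlyeq 0^n} 2^{-K(\tau)}$ tends to $0$ while $\lambda_V(0^n)$ does not. The function $w_V$ does dominate all computable \emph{measures} \cite{Lev73}, but it is not a semimeasure; Hutter \cite{Hut03} studies the effects of this on prediction. Upper bounds on $\Km - \KM$ give the hard half of \eqref{eq:main} only up to a factor that, by the theorem of G\'acs, must be unbounded. To our knowledge, neither \eqref{eq:main} nor the universality of $\lambda_U$ for all weakly universal $U$ has been proved before.

\section{The universal semimeasures}\label{sec:main}
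Subsection \ref{subsec:alloc} contains the construction on which the main result rests. The characterization and its converse are derived in Subsection \ref{subsec:char}. Subsection \ref{subsec:weak} treats weakly universal machines and their input measures, and ends with a discussion.

\subsection{Allocating descriptions}\label{subsec:alloc}
Levin proved that every $\nu \in \mathcal{M}$ is of the form $\lambda_M$ \cite{ZvoLev70}. We show that, at the cost of a constant factor, $\nu$ can be obtained while counting only one description per string.

\begin{thrm}\label{thrm:alloc}
For every semicomputable semimeasure $\nu$ there is a monotone machine $M$ such that $\widehat{w}_M \geq 2^{-21}\nu$.
\end{thrm}

Following G\'acs \cite{Gac83} (see also \cite{Day11,SUV17}), we treat the construction of a machine as a problem of storage allocation. A description is an interval of space. Space given to a string can be passed on to its extensions, but can never be taken back. The difficulty is fragmentation. When small intervals are cut from a large one, what remains may be too short for the next request, and if such remnants are abandoned the losses add up over infinitely many scales.

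Two rules will prevent this. First, a large interval is not cut until the remnants stored with it are gone. Second, a request that passes over remnants must take some of them along. We measure the amount it takes by the sum of the \emph{square roots} of their lengths, which controls their total length and their fragmentation at the same time.

\begin{proof}\renewcommand{\qedsymbol}{}
Put $s_k := 2^{-8k}$ for $k \in \N$. A \emph{request} is a pair $(\sigma,k)$ with $s_k < \nu(\sigma)$; it has \emph{level} $k$ and \emph{size} $s_k$. The set of requests is c.e., and we treat one request per stage.

A \emph{piece} is a nonempty interval $[x,y) \subseteq [0,\infty)$ with rational endpoints. Its \emph{bulk} is $\sqrt{y-x}$. The bulk of a collection of pieces is the sum of their bulks. To \emph{cut} length $\ell$ from a piece is to remove its initial subinterval of length $\ell$, which leaves at most one piece behind. Pieces are never joined.

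The pieces in use are pairwise disjoint and are kept in finitely many \emph{stores}. A store has a fixed \emph{level} in $\N$, and a \emph{position} in $\B^*$ that may change. A store of level $k$ holds at most one \emph{sealed} piece, of length $s_k$, and finitely many \emph{loose} pieces. A store that loses its last piece is deleted. The unused space is a half-line, the \emph{reserve}. At any moment, let
$$L(\sigma) := \text{the total length of the pieces in stores at positions } \tau \succcurlyeq \sigma.$$
\end{proof}

\begin{proof}[Construction]\renewcommand{\qedsymbol}{}
Initially there are no stores, and the reserve is $[0,\infty)$.

Let $(\sigma,k)$ be the next request. If $L(\sigma) \geq s_k$, do nothing. Otherwise \emph{serve} the request, as follows.

\begin{enumerate}[1.]
\item Move to $\sigma$ every store of level at least $k$ whose position is a prefix of $\sigma$.

\item If one of these stores has level $k$ and holds a sealed piece, end the stage. Otherwise open a new store $R$ of level $k$ at $\sigma$. If an old store of level $k$ was moved in Step 1, transfer its contents to $R$ as loose pieces, and delete it.

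\item \emph{Visit} the stores of level less than $k$ at prefixes of $\sigma$, in order of decreasing level. On visiting a store $Q$ of level $k-d$, put $\beta := 2^{-d}\sqrt{s_k}$. If $Q$ has no loose piece, first declare its sealed piece loose. Then apply the first of the following cases that fits.
\begin{enumerate}[(a)]
\item Some loose piece of $Q$ has length at least $s_k$. Cut length $s_k$ from it, make this the sealed piece of $R$, and end the stage.
\item Some loose piece of $Q$ has length at least $\beta^2$. Cut length $\beta^2$ from it, add this to $R$ as a loose piece, and go on to the next store.
\item All loose pieces of $Q$ have bulk less than $\beta$. Transfer them one at a time to $R$, as loose pieces, until the bulk transferred is at least $\beta$ or none are left. Go on to the next store.
\end{enumerate}

\item If the stage has not ended, cut length $s_k$ from the reserve and make this the sealed piece of $R$.
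\end{enumerate}

Whenever there is a choice of pieces, take the leftmost. The procedure is effective, since the comparisons in (c) are between real algebraic numbers.
\end{proof}

\begin{proof}[Verification]
Once a point has left the reserve, its position can only change to an extension. Hence no value $L(\sigma)$ ever decreases. After $(\sigma,k)$ is served there is a sealed piece of length $s_k$ at $\sigma$. So after $(\sigma,k)$ is treated we have $L(\sigma) \geq s_k$, whether or not it was served. We establish four claims.

\medskip\noindent\emph{Claim 1. Between stages, distinct stores at comparable positions have distinct levels, and if their positions differ, the store at the shorter position has the smaller level. Just after $(\sigma,k)$ is served, all stores at $\sigma$ have level at least $k$.}

A store of level $j$ can only arrive at a position $\tau$, or be opened there, when a request $(\tau,k')$ with $k' \leq j$ is served. From then on $L(\tau) \geq s_j$. If $(\sigma,k)$ is about to be served, then $L(\sigma) < s_k$. It follows that all stores at extensions of $\sigma$, including $\sigma$ itself, have level greater than $k$.

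Assume that the claim holds before this stage. Step 1 creates no new pairs of stores at comparable positions. The stores it leaves at proper prefixes of $\sigma$ have level less than $k$. The stores it moves had smaller levels than all stores at proper extensions of $\sigma$. So Step 1 preserves the order. It moves at most one store of level $k$, and that store is deleted if $R$ is opened. Thus the claim holds after the stage.

\medskip\noindent\emph{Claim 2. A store of level $k$ has bulk at most $4\sqrt{s_k}$ and total length at most $4s_k$. Serving a request of level $k$ increases each value $L(\tau)$ by at most $5s_k$.}

A store receives pieces only during the stage in which it is opened, and it ends that stage with a sealed piece. Afterwards its bulk cannot increase. Its sealed piece is declared loose only when it holds nothing else. Consequently an old store without a sealed piece holds exactly one piece, a remnant of its sealed piece.

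So in Step 2 the new store $R$ receives bulk at most $\sqrt{s_k}$. By Claim 1, at most one store is visited for each $d \geq 1$. In case (b) or (c), that store contributes bulk less than $2 \cdot 2^{-d}\sqrt{s_k}$. The loose pieces of $R$ therefore have bulk at most
\begin{equation}\label{eq:loose}
\sqrt{s_k} + \sum_{d \geq 1} 2^{1-d}\sqrt{s_k} = 3\sqrt{s_k},
\end{equation}
and the sealed piece adds $\sqrt{s_k}$. Each piece of $R$ has length at most $s_k$, so its length is at most $\sqrt{s_k}$ times its bulk. This gives the bound $4s_k$.

Everything that is moved in serving $(\sigma,k)$ ends up in stores at $\sigma$. These have distinct levels, all at least $k$, so together they hold length at most $\sum_{i \geq k} 4s_i < 5s_k$.

\medskip\noindent\emph{Claim 3. The sizes of all requests that ever visit a given store $Q$ of level $j$ sum to at most $7s_j$.}

A visit in case (a) removes from $Q$ a length equal to the size of the request. By Claim 2, these visits contribute at most $4s_j$.

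To count the other visits, fix $d \geq 1$ and consider only requests of level $k = j+d$. For these, $\beta = 2^{-d}\sqrt{s_k}$ and $\sqrt{s_j/s_k} = 2^{4d}$. Divide the life of $Q$ into two phases, before and after its sealed piece is declared loose. Within a phase, loose pieces can only shrink or leave. Their bulk is at most $3\sqrt{s_j}$ in the first phase, by \eqref{eq:loose}, and at most $\sqrt{s_j}$ in the second.

At the first visit of level $k$ in a phase that falls under (b), all loose pieces are shorter than $s_k$. Their total length is then at most $\sqrt{s_k}$ times their bulk. Each such visit removes length $\beta^2$. Over both phases, the number of visits in case (b) is thus at most
$$\frac{4\sqrt{s_j s_k}}{\beta^2} = 4 \cdot 2^{6d}.$$
A visit in case (c) either removes bulk at least $\beta$ or removes the last loose piece, and the latter happens at most once per phase. The number of visits in case (c) is thus at most
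$$\frac{4\sqrt{s_j}}{\beta} + 2 = 4 \cdot 2^{5d} + 2.$$
Together these are at most $7 \cdot 2^{6d}$ visits, each by a request of size $2^{-8d}s_j$. The total over all cases and levels is at most
$$4s_j + \sum_{d \geq 1} 7 \cdot 2^{-2d} s_j < 7s_j.$$

\medskip
Now let $p(\tau)$ be the largest size of a request served at $\tau$ so far, or $0$ if there is none.

\medskip\noindent\emph{Claim 4. At the end of every stage, $L \leq 41\,\widehat{p}$.}

First let $\tau$ be the current position of some store $Q$, of level $j$. Let $(\tau,k)$ be the last request that was served at $\tau$. Then $Q$ has been at $\tau$ ever since that stage, and $j \geq k$ by Claim 1. Just before that stage $L(\tau) < s_k$, so just after it $L(\tau) < 6s_k$.

Consider a later stage that increased $L(\tau)$. It served a request $(\sigma,k')$ with $\sigma$ a proper extension of $\tau$, and it took space from the reserve or from a store at a proper prefix of $\tau$. We have $k' > j$, since otherwise Step 1 would have moved $Q$. By Claim 1, the stores at proper prefixes of $\tau$ had level less than $j$. They were therefore untouched by Steps 1 and 2, and came after $Q$ in the order of Step 3. The reserve is used later still. Hence this request visited $Q$.

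By Claims 2 and 3, all these later stages together increased $L(\tau)$ by at most $5 \cdot 7s_j \leq 35s_k$. So $L(\tau) \leq 41s_k \leq 41p(\tau)$.

For an arbitrary string $\sigma$, let $A$ consist of the minimal extensions of $\sigma$ at which there is a store. This set is prefix-free, and
$$L(\sigma) = \sum_{\tau \in A} L(\tau) \leq 41 \sum_{\tau \in A} p(\tau) \leq 41\,\widehat{p}(\sigma).$$
This proves Claim 4.

\medskip
We can now define the machine. Since $p \leq \nu$, Lemma \ref{lmm:env} gives $\widehat{p} \leq \nu$. So $L(\epsilon) \leq 41$ at all times, and all pieces lie in $[0,64)$. Associate with each string $\rho$, in the usual way, the half-open dyadic subinterval $I_\rho$ of $[0,64)$ of length $2^{6-|\rho|}$. When $(\sigma,k)$ has been served, the sealed piece of length $s_k$ at $\sigma$ contains an interval $I_\rho$ of length $s_k/2$. Enumerate $(\rho,\sigma)$ into $M$ for one such $\rho$.

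If $(\rho_1,\sigma_1),(\rho_2,\sigma_2) \in M$ and $\rho_1 \preccurlyeq \rho_2$, then every point of $I_{\rho_2}$ has been at both of the positions $\sigma_1$ and $\sigma_2$, so these are comparable. Thus $M$ is a monotone machine. By its definition, $w_M \geq 2^{-7}p$ at every stage.

Finally, let $\nu(\sigma) > 0$, and let $k$ be least with $s_k < \nu(\sigma)$. Then $k \geq 1$ and $s_k \geq 2^{-8}\nu(\sigma)$. After the request $(\sigma,k)$ has been treated,
$$2^{-8}\nu(\sigma) \leq L(\sigma) \leq 41\,\widehat{p}(\sigma) \leq 41 \cdot 2^7\,\widehat{w}_M(\sigma).$$
As $41 \cdot 2^{15} < 2^{21}$, the theorem follows.
\end{proof}

The construction does not contradict the theorem of G\'acs, because it ignores a request $(\sigma,k)$ as soon as $L(\sigma) \geq s_k$, however fragmented that space is. Claim 4 shows that in this situation the extensions of $\sigma$ already have enough short descriptions between them. Note also that the proof never uses that the output alphabet is binary.

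\subsection{The characterization}\label{subsec:char}

\begin{thrm}\label{thrm:main}
There is a constant $c_V$ such that
$$\widehat{w}_V \leq \lambda_V \leq 2^{c_V}\,\widehat{w}_V.$$
In particular, the least semimeasure above $2^{-\Km}$ is universal.
\end{thrm}
\begin{proof}
The first inequality is Lemma \ref{lmm:env}. For the second, apply Theorem \ref{thrm:alloc} to $\nu = \lambda_V$ to obtain a machine $M$. Since $w_V \geq 2^{-c}w_M$ for some $c$, we have $\widehat{w}_V \geq 2^{-c}\,\widehat{w}_M \geq 2^{-c-21}\lambda_V$.
\end{proof}

The next corollary makes no effectiveness assumption on $\kappa$.

\begin{cor}\label{cor:occam}
Let $\kappa$ be any semimeasure and $b$ a real number. If $-\log\kappa(\sigma) \leq \Km(\sigma) + b$ for all $\sigma$, then
$$-\log\kappa(\sigma) \leq \KM(\sigma) + b + c_V \quad \text{for all } \sigma.$$
Hence $\kappa$ dominates all of $\mathcal{M}$ if and only if it dominates $2^{-\Km}$, and
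$$\mathcal{U} = \{\kappa \in \mathcal{M} : \kappa \text{ dominates } 2^{-\Km}\}.$$
\end{cor}
\begin{proof}
From $\kappa \geq 2^{-b}w_V$ we get $\kappa \geq 2^{-b}\widehat{w}_V \geq 2^{-b-c_V}\lambda_V$. For the converse direction of the equivalence, use $\lambda_V \geq w_V$.
\end{proof}

If $\kappa$ is the measure induced by a sequential predictor, then $-\log\kappa(\sigma)$ is the predictor's cumulative logarithmic loss on $\sigma$. So a predictor whose loss never exceeds the shortest description length by more than a constant has bounded regret against every semicomputable semimeasure. This holds even though $\Km - \KM$ is unbounded.

\subsubsection*{A converse}
One may ask whether a weaker preference for simplicity, based on a complexity measure larger than $\Km$, would already force universality. The answer is negative, provided that the complexity is approximable from above and cannot be increased by computation.

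\begin{defn}
A function $w: \B^* \to [0,1]$ is \emph{conservative} if for every monotone machine $N$ there is $\gamma_N > 0$ such that $w(\sigma) \geq \gamma_N w(\rho)$ whenever $\rho$ is an $N$-description of $\sigma$.
\end{defn}

Both $w_V$ and $\lambda_V$ are conservative, as one sees by running $N$ on the output of $V$.

\begin{thrm}\label{thrm:least}
Let $w$ be semicomputable, conservative, and bounded above by a semimeasure. Then $\widehat{w} \in \mathcal{U}$ if and only if $w$ dominates $2^{-\Km}$.
\end{thrm}
\begin{proof}
One direction is Corollary \ref{cor:occam}. For the other, suppose that $\widehat{w} \in \mathcal{U}$.

For $e \in \N$, consider the following probabilistic algorithm. It starts with output $v_\epsilon := \epsilon$. When its coin tosses so far form the string $\sigma$ and its output is $v_\sigma$, it searches for an extension $\tau$ of $v_\sigma$ with
\begin{equation}\label{eq:search}
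w(\tau) > 4^{-e}2^{-|\sigma|},
\end{equation}
printing a $0$ at each step of the search. If it finds one, it tosses a fair coin and prints the outcome $b$. Its output at that point is $v_{\sigma b}$, and it repeats. Let $\nu_e(\tau)$ be the probability that the output extends $\tau$. Then $\sum_e 2^{-e-1}\nu_e \in \mathcal{M}$, so there is $\gamma > 0$ with $\widehat{w} \geq \gamma 2^{-e-1}\nu_e$ for all $e$. Fix $e$ such that $\gamma 2^{-e-1} > 4^{-e}$.

For this $e$, every search succeeds. Suppose that the search at $v = v_\sigma$ does not. Then $\nu_e(v0^t) \geq 2^{-|\sigma|}$ for all $t$. A prefix-free set of extensions of $v0^t$ contains at most one string of the form $v0^n$, and each of its other elements extends some $v0^n1$ with $n \geq t$. Therefore
$$\gamma 2^{-e-1}2^{-|\sigma|} \leq \widehat{w}(v0^t) \leq 4^{-e}2^{-|\sigma|} + \sum_{n \geq t} \widehat{w}(v0^n1).$$
The last sum tends to $0$ as $t \to \infty$, because $\widehat{w}$ is a semimeasure. This contradicts the choice of $e$.

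So $\sigma \mapsto v_\sigma$ is total and computable. It maps incomparable strings to incomparable strings, hence $N := \{(\tau,\sigma) : \tau \succcurlyeq v_\sigma\}$ is a monotone machine. By \eqref{eq:search}, $w(\sigma) \geq \gamma_N 4^{-e}2^{-|\sigma|}$ for all $\sigma$. If now $\rho$ is a shortest $V$-description of $\sigma$, then
\begin{equation*}
w(\sigma) \geq \gamma_V w(\rho) \geq \gamma_V\gamma_N 4^{-e}2^{-\Km(\sigma)}. \qedhere
\end{equation*}
\end{proof}

Up to constant factors, then, each of the two notions defines the other. A priori probability is the envelope of $2^{-\Km}$, and $2^{-\Km}$ is the least conservative semicomputable function with that envelope.

\subsection{Weakly universal transformations}\label{subsec:weak}
Weak universality guarantees one short description for each string, and says nothing directly about the total measure of its descriptions. Theorem \ref{thrm:main} supplies the missing bound.

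\begin{cor}\label{cor:weak}
For every weakly universal machine $U$, we have $\lambda_U \in \mathcal{U}$.
\end{cor}
\begin{proof}
We have $\lambda_U \geq w_U$, and $w_U$ dominates $w_V$. Apply Corollary \ref{cor:occam}.
\end{proof}

These transformations need not belong to $\mathcal{A}$. For example, $U = V \cup \{(\epsilon,\epsilon)\}$ has $\lambda_U(\epsilon) = 1$, which no a priori semimeasure does.

\subsubsection*{Other input measures}
Sterkenburg's theorem \cite{Ste17} states that $\{\mu_U\}_U = \mathcal{A}$ for every computable measure $\mu$ without atoms. Here $U$ ranges over the machines that are universal by adjunction and have $\mu(\rho_e) > 0$ for all $e$. We now determine how far Corollary \ref{cor:weak} can be generalized in the same direction.

Recall that a \emph{Martin-L\"of test} is a sequence $\{S_d\}_{d \in \N}$ of uniformly c.e.\ open sets with $\lambda(S_d) \leq 2^{-d}$. We borrow the word ``layerwise'' from Hoyrup and Rojas \cite{HoyRoj09}.

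\begin{defn}
A measure $\mu$ dominates $\lambda$ \emph{layerwise} if there are a Martin-L\"of test $\{S_d\}_d$ and constants $\gamma_d > 0$ such that
$$\mu(\rho) \geq \gamma_d\lambda(\rho) \quad \text{whenever } \cone{\rho} \not\subseteq S_d.$$
\end{defn}

The constants need not be computable from $d$. By writing an open set $O$ as a disjoint union of cones, we see that the condition implies
\begin{equation}\label{eq:layer}
\mu(O) \geq \gamma_d\,\lambda(O \setminus S_d).
\end{equation}

\begin{thrm}\label{thrm:sources}
For a computable measure $\mu$, the following are equivalent.
\begin{enumerate}[\upshape(i)]
\item For every weakly universal $U$, the transformation $\mu_U$ is universal.
\item For every weakly universal $U$, the transformation $\mu_U$ dominates $\lambda$.
\item The measure $\mu$ dominates $\lambda$ layerwise.
\end{enumerate}
\end{thrm}

\begin{proof}\renewcommand{\qedsymbol}{}
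Clearly (i) implies (ii).

Assume (iii), and let $U$ be weakly universal. The function
$$\nu(\sigma) := \sum_{d \in \N} 2^{d-1}\lambda(D_U(\sigma) \cap S_{2d})$$
is a semicomputable semimeasure, since $\nu(\epsilon) \leq \sum_d 2^{-d-1} = 1$. By Corollary \ref{cor:weak}, $\nu \leq C\lambda_U$ for some constant $C$. Choose $d$ with $2^{d-1} \geq 2C$. Then $\lambda(D_U(\sigma) \cap S_{2d}) \leq \lambda_U(\sigma)/2$ for all $\sigma$, and \eqref{eq:layer} gives
$$\mu_U(\sigma) \geq \gamma_{2d}\,\lambda(D_U(\sigma) \setminus S_{2d}) \geq \tfrac12\gamma_{2d}\,\lambda_U(\sigma).$$
This proves (i).

It remains to derive (iii) from (ii). For each $d$ we construct a weakly universal machine $U_d$ that tries to relocate descriptions into cones where $\mu$ is much smaller than $\lambda$. The space it uses will be $S_d$. We then show that (ii) can only hold if the machine runs out of room in these cones.

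Since $\mu$ is computable, there are uniformly decidable sets $T_c \subseteq \B^*$, for $c \in \N$, with
$$\mu(\rho) < 4^{-c-1}\lambda(\rho) \;\Rightarrow\; \rho \in T_c \;\Rightarrow\; \mu(\rho) < 4^{-c}\lambda(\rho).$$
Let $Z$ consist of all strings $1^c0\rho$ such that $\rho$ is a $\preccurlyeq$-minimal element of $T_c$. This set is decidable and prefix-free, so the sets $D_V(z)$ for $z \in Z$ are pairwise disjoint.
\end{proof}

\begin{proof}[Construction]\renewcommand{\qedsymbol}{}
Fix $d$ and put $a := d+1$. We enumerate a prefix-free set $P$, initially empty, together with a map $f: P \to \B^*$ satisfying $|f(\pi)| = |\pi| + a$. At any moment, let $S := \cone{0^a} \cup \cone{f(P)}$.

Enumerate the pairs $(\tau,z)$ such that $z \in Z$ and $\tau$ is a $V$-description of $z$. Let $(\tau,1^c0\rho)$ be the $s$-th pair. Choose $n \geq s$ so large that $\cone{\tau} \setminus \cone{P}$ is a union of cones of strings of length $n$, and $\cone{\rho} \setminus S$ is a union of cones of strings of length $n+a$. Match the former strings one-to-one with the latter, until one of the two supplies is exhausted. Put each matched string $\pi$ of the first kind into $P$, and let $f(\pi)$ be its partner. After this stage,
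\begin{equation}\label{eq:either}
\cone{\tau} \subseteq \cone{P} \quad \text{or} \quad \cone{\rho} \subseteq S.
\end{equation}

From here on $P$ and $f$ have their limit values, and $S_d$ is the limit value of $S$. The set $P$ is decidable: we may assume that the $s$-th pair is treated in the $s$-th step of the enumeration, allowing steps at which no pair appears, and strings added at step $s$ have length at least $s$. Define
$$g(\tau) := \begin{cases}
f(\pi)\tau' & \text{if } \tau = \pi\tau' \text{ with } \pi \in P,\\
0^a\tau & \text{if } \tau \text{ has no prefix in } P,
\end{cases}$$
and put $U_d := \{(g(\tau),\sigma) : (\tau,\sigma) \in V\}$.
\end{proof}

\begin{proof}[Verification]
The construction is uniform in $d$, and $\lambda(S_d) = 2^{-a} + 2^{-a}\lambda(\cone{P}) \leq 2^{-d}$. So $\{S_d\}_d$ is a Martin-L\"of test.

The string $0^a$ and the strings $f(\pi)$ are pairwise incomparable. Hence $g(\tau_1) \preccurlyeq g(\tau_2)$ implies $\tau_1 \preccurlyeq \tau_2$, and $U_d$ is a monotone machine. It is weakly universal because $|g(\tau)| = |\tau| + a$. By (ii), there is $\gamma > 0$ with $\mu_{U_d} \geq \gamma\lambda$.

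For a Borel set $E \subseteq \B^\omega$, let $\eta(E)$ be the $\mu$-measure of the inputs on which the output of $U_d$ is infinite and lies in $E$. For each cone,
$$\eta(\cone{\sigma}) = \lim_{n \to \infty} \sum_{|\tau| = n} \mu_{U_d}(\sigma\tau) \geq \gamma\lambda(\sigma).$$
Therefore $\eta(E) \geq \gamma\lambda(E)$ for all Borel sets $E$.

Suppose that $z = 1^c0\rho \in Z$ and $\cone{\rho} \not\subseteq S_d$. By \eqref{eq:either}, $D_V(z) \subseteq \cone{P}$. Consider an input $Y$ on which the output of $U_d$ extends $z$. There are two possibilities.
\begin{itemize}
\item $Y = 0^aX$. Then $X \in D_V(z)$, so $X$ has a prefix $\pi \in P$. The only pairs of $U_d$ that apply to $Y$ come from proper prefixes of $\pi$. The output thus depends on $\pi$ alone, and only countably many outputs arise in this way.
\item $Y = f(\pi)X$ with $\pi \in P$. Then $\pi X \in D_V(z)$. The string $\pi$ entered $P$ on behalf of some $z' \in Z$ with $\cone{\pi} \subseteq D_V(z')$. By disjointness $z' = z$, and so $Y \in \cone{\rho}$.
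\end{itemize}
Hence there is a countable set $F$ such that every input with output in $\cone{z} \setminus F$ lies in $\cone{\rho}$. It follows that
$$\gamma 2^{-c-1}\lambda(\rho) = \gamma\lambda(\cone{z} \setminus F) \leq \eta(\cone{z} \setminus F) \leq \mu(\rho) < 4^{-c}\lambda(\rho),$$
that is, $\gamma < 2^{1-c}$.

Now choose $c$ with $2^{1-c} \leq \gamma$. By the above, $\cone{T_c} \subseteq S_d$. So a string $\rho$ with $\cone{\rho} \not\subseteq S_d$ is not in $T_c$, and satisfies $\mu(\rho) \geq 4^{-c-1}\lambda(\rho)$. This proves (iii).
\end{proof}

Condition (iii) allows atoms, as any mixture that gives positive weight to $\lambda$ satisfies it. It is also weaker than domination of $\lambda$: take the measure with density $3 \cdot 2^{-i-1}$ on $\cone{1^i0}$ for each $i$, and $S_d = \cone{1^d}$. But it excludes every biased coin.

\begin{cor}\label{cor:ergodic}
The uniform measure is the only computable stationary ergodic measure that every weakly universal machine transforms into a universal semimeasure.
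\end{cor}
\begin{proof}
The uniform measure has this property by Corollary \ref{cor:weak}. Suppose that $\mu$ has it, and that $\mu(E) = 0$. Applying \eqref{eq:layer} to open supersets of $E$ gives $\lambda(E \setminus S_d) = 0$ for all $d$, so $\lambda(E) = 0$. Thus $\lambda$ is absolutely continuous with respect to $\mu$. Distinct stationary ergodic measures are mutually singular, so $\mu = \lambda$.
\end{proof}

\subsubsection*{Discussion}
Sterkenburg's objection \cite{Ste17} is directed at those associations of algorithmic probability with Occam's razor that depend on feeding a machine uniform input. Corollary \ref{cor:occam} provides an association that involves no input measure. Take the razor to be the requirement that no string be assigned a surprisal greater than its shortest description length, up to an additive constant. Then the semicomputable semimeasures that satisfy the razor are exactly the universal ones. This remains so whichever representation of algorithmic probability one starts from (for a recent account of these, see \cite{Ste26}).

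The equivalence has limits. It holds up to constants, so it characterizes $\mathcal{U}$ and does not single out the smaller class $\mathcal{A}$. It does not rehabilitate prediction by ratios of $2^{-\Km}$, which can fail to converge \cite{Hut03}; the envelope has to be taken first. Nor does it show that one ought to prefer simple hypotheses. It shows that this particular preference and the demand for universal dominance are the same assumption.

Theorem \ref{thrm:sources} explains when the input measure can be chosen freely. A machine that is universal by adjunction contains an exact copy of every other machine, and can use one of these copies to undo a computable change of measure. A machine of which we only know that its descriptions are short need not be able to do so. To be sure of universality in that case, the input measure must dominate the uniform one layerwise.

\end{document}
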